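# Branching Strategy Quantifiers: On the Model-Checking Problem for One Goal

Claude

*Autonomous unpublished manuscript*

**Abstract.** One-Goal Strategy Logic owes its 2ExpTime model-checking procedure to *elementariness*: a Skolem function that inspects whole strategies can be replaced by one that inspects only current actions. Such functions, called *dependence maps*, make sense for any dependence relation between variables. The logic, however, offers only the *linear* relations, obtained by writing the quantifiers in a row.

In this paper, we ask which other relations preserve elementariness, for sentences with a single LTL goal over finite concurrent game structures. In general, none does. For every non-linear prefix, model checking a reachability goal on four-state structures is $\Sigma^2_1$-complete, and it is $\Sigma^1_2$-complete if the maps must be Borel. The boundary moves on *rectangular* structures, which include those with public actions. There, Borel witnesses can always be made elementary exactly when the prefix is a *forest*. Model checking with Borel maps is then in 2ExpTime, while both completeness results persist for all other prefixes. The Borel hypothesis is needed: on one four-state rectangular structure, a sentence with the simplest Henkin prefix has no Borel witness, and has an unrestricted one iff the Continuum Hypothesis holds.

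## 1. Introduction

In the verification of multi-agent systems, a specification often asks whether some agents can respond to the behavior of the others so as to achieve a temporal goal. ATL\* [Alur et al. 2002] expresses such properties through coalitions. *Strategy Logic* (SL, for short) expresses them by quantifying over strategies [Chatterjee et al. 2010; Mogavero et al. 2014].

Mogavero, Murano, Perelli, and Vardi [2014] describe the meaning of a quantification prefix by a *dependence map*, which computes each existential strategy from the universal strategies preceding it. The action chosen at one history may therefore depend on what the universal strategies do at future or counterfactual histories. Their central theorem says that, in the one-goal fragment SL[1G], this information is useless. A true sentence always has an *elementary* witness, which reads the universal strategies at the current history only. The 2ExpTime procedure for SL[1G] rests on this fact.

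The definitions of dependence map and elementariness never use the order of the quantifiers. They use only the set of variables on which each existential variable depends. Hence they apply unchanged to branching prefixes, such as that of Henkin [1961]:

$$\mathsf H=\begin{pmatrix}\forall x_1&\exists y_1\\ \forall x_2&\exists y_2\end{pmatrix}.$$

This prefix describes two controllers with a common goal, each of which is told the strategy of its own environment only. We ask *which dependence relations admit an elementariness theorem*.

The answer involves two notions. A prefix is a *forest* if the sets of existential variables depending on any two universal variables are nested or disjoint. For instance, $\mathsf H$ is a forest. A structure is *rectangular* if the decisions leading from one state to another form a Cartesian product. The table gives our results for finite structures and one LTL goal, without nested sentences. "Elementary" means that elementary maps suffice, which puts model checking in 2ExpTime. The first row is the theorem of Mogavero et al.

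| Prefix | All structures, arbitrary maps | All structures, Borel maps | Rectangular, arbitrary maps | Rectangular, Borel maps |
|---|---|---|---|---|
| linear | elementary | elementary | elementary | elementary |
| non-linear forest | $\Sigma^2_1$-complete | $\Sigma^1_2$-complete | not elementary; expresses CH | elementary |
| not a forest | $\Sigma^2_1$-complete | $\Sigma^1_2$-complete | $\Sigma^2_1$-complete | $\Sigma^1_2$-complete |

Each entry holds for every fixed prefix of its row. Here $\Sigma^2_1$ is existential third-order arithmetic and CH is the Continuum Hypothesis. Thus, model checking one fixed Henkin sentence on four-state structures is strictly harder than satisfiability for full SL, which is equivalent to second-order arithmetic [Pshenitsyn 2026].

The obstacle in the lower bounds is that a game structure has no private memory. Storing information in a state moves the play to a different history, where the strategies may take unrelated values. We therefore run the whole computation along a single path and force the dependence map to carry the memory. The positive result has a different obstacle, since a branching prefix has no dual prefix. We use Lusin's separation theorem to give each branch a Borel goal of its own.

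*Related works.* Later studies of elementariness allow several goals or change the histories that a map may inspect, but keep the prefix linear [Mogavero et al. 2013; Gardy et al. 2018; Bellier et al. 2024]. In first-order logic, branching prefixes have existential second-order power [Walkoe 1970] and define NP-complete problems [Blass and Gurevich 1986].

Incomparable information is a classic source of undecidability in games [Peterson and Reif 1979; Pnueli and Rosner 1990; Berthon et al. 2021], and public actions are a known remedy [Belardinelli et al. 2017]. In those works, part of the state is hidden from the agents. Here every strategy sees the entire sequence of states, and the elementary semantics is decidable for every prefix. Third-order lower bounds are known for satisfiability of HyperCTL\* [Fortin et al. 2025] and for model checking with explicit quantifiers over sets of traces [Frenkel and Zimmermann 2025]. Our examples draw on hat puzzles [Hardin and Taylor 2013] and on the characterization of CH by Sierpiński [1934].

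*Outline.* Section 2 defines branching prefixes and their semantics. Section 3 proves the completeness results. Section 4 proves elementariness for forests and shows that it needs the Borel hypothesis. Section 5 gives the decision procedure and the resulting classification. Two auxiliary lemmas are proved in Appendix A. We work in ZFC unless otherwise stated.

## 2. Branching Prefixes

We first recall game structures and single out the rectangular ones. We then extend the dependence maps of Mogavero et al. [2014] to branching prefixes.

### 2.1. Underlying framework

A *concurrent game structure* (CGS, for short) is a tuple $\mathcal G=\langle \mathrm{AP},\mathrm{Ag},\mathrm{Ac},\mathrm{St},\lambda,\tau,s_0\rangle$. The sets of propositions, agents, actions, and states are non-empty and, in this paper, **finite**. The function $\lambda$ labels states with sets of propositions, and $s_0$ is the initial state. The function $\tau:\mathrm{St}\times\mathrm{Ac}^{\mathrm{Ag}}\to\mathrm{St}$ maps a state and a *decision* to a successor.

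A *track* is a finite sequence of successive states starting at $s_0$, and a *path* is an infinite one. They form the sets $\mathrm{Trk}$ and $\mathrm{Pth}$. A *strategy* is an element of $\mathrm{Str}=\mathrm{Ac}^{\mathrm{Trk}}$. One strategy for each agent determines a path, called the *play*, whose rounds are numbered from $0$. The spaces $\mathrm{Str}$ and $\mathrm{Pth}$ carry their product topologies.

**Definition 2.1 (Rectangular Structures).** A CGS is *rectangular* if, for all states $t,s$, the set $\{d:\tau(t,d)=s\}$ has the form $\prod_{\alpha\in\mathrm{Ag}}B_\alpha(t,s)$, with $B_\alpha(t,s)\subseteq\mathrm{Ac}$.

Turn-based structures are rectangular. So are structures with *public actions*, in which the successor state determines the decision just taken.

### 2.2. Syntax and semantics

**Definition 2.2 (Prefixes).** A *branching prefix* $\wp$ consists of disjoint finite sets $U$ and $E$ of *universal* and *existential* variables, and a set $\mathrm{Dep}(y)\subseteq U$ for each $y\in E$. The *scope* of $x\in U$ is $\{y\in E:x\in\mathrm{Dep}(y)\}$. The prefix is *linear* if any two scopes are comparable under inclusion. It is a *forest* if any two scopes are comparable or disjoint.

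The linear prefixes are those of SL. Indeed, one can list the universal variables by decreasing scope and insert each existential variable just after those on which it depends.

A *sentence* has the form $\wp\flat\psi$, where $\psi$ is an LTL formula and the *binding* $\flat$ maps the agents onto $V=U\cup E$. Through $\flat$, an assignment in $\mathrm{Str}^V$ determines a play. When the agents are the variables themselves and $\flat$ is the identity, we write $\wp\,\psi$.

**Definition 2.3 (Dependence Maps).** A *dependence map* for $\wp$ over a set $D$ is a function $\theta:D^U\to D^V$ such that $\theta(v)$ extends $v$ and, for $y\in E$, the value $\theta(v)(y)$ depends only on the restriction of $v$ to $\mathrm{Dep}(y)$. A map over $\mathrm{Str}$ is *elementary* if there are dependence maps $\theta_\rho$ over $\mathrm{Ac}$, one for each track $\rho$, such that

$$\theta(\chi)(z)(\rho)=\theta_\rho\big(x\mapsto\chi(x)(\rho)\big)(z)\qquad\text{for all }\chi\in\mathrm{Str}^U\text{ and }z\in V.$$

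**Definition 2.4 (Semantics).** A *witness* for $\wp\flat\psi$ on $\mathcal G$ is a dependence map $\theta$ over $\mathrm{Str}$ such that the play of $\theta(\chi)$ satisfies $\psi$ for every $\chi\in\mathrm{Str}^U$. We write $\mathcal G\models\wp\flat\psi$ if there is a witness. We write $\models_{\mathrm B}$ if there is one that is a Borel function, and $\models_{\mathrm E}$ if there is an elementary one.

Elementary maps are continuous, so $\models_{\mathrm E}$ implies $\models_{\mathrm B}$, which implies $\models$. For linear prefixes, $\models$ is the usual semantics of SL, and the following holds.

**Theorem 2.5 (Linear Elementariness [Mogavero et al. 2014]).** *If $\wp$ is linear, then $\mathcal G\models\wp\flat\psi$ iff $\mathcal G\models_{\mathrm E}\wp\flat\psi$.*

The folklore two-hat puzzle shows how this can fail for $\mathsf H$.

**Example 2.6 (Two Hats).** The actions are $0$ and $1$. At $s_0$, the play reaches $p$ if $y_1$ matches the action of $x_2$, and otherwise moves to $s_1$. At $s_1$, it reaches $p$ if $y_2$ matches the action of $x_1$, and otherwise enters a sink without $p$. The equations

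$$y_1(s_0)=x_1(s_0s_1),\qquad y_2(s_0s_1)=1-x_2(s_0)$$

give a witness for $\mathsf H\,\mathsf Fp$, because the second guess is right whenever the first is wrong. No elementary witness exists: fixing $x_1(s_0)$ and $x_2(s_0s_1)$ would fix both guesses, and both could then be made wrong. This structure is not rectangular.

**Remark 2.7 (Minimal Prefixes).** Let $\mathsf H^+$ extend $\mathsf H$ by an existential variable $y_0$ depending on both $x_1$ and $x_2$. By Definition 2.2, every non-linear prefix restricts to $\mathsf H$ on four of its variables, and every prefix that is not a forest restricts to $\mathsf H^+$ on five. Bind the remaining variables to new agents that $\tau$ ignores. This preserves rectangularity and the number of states. It also preserves truth in all three semantics, since the extra variables can be given fixed strategies. Hence it suffices to prove negative results for $\mathsf H$ and $\mathsf H^+$.

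## 3. Model-Checking Hardness

In Subsection 3.1, we express arithmetic as a problem about two finite transducers. In Subsection 3.2, we show that a referee without memory can enforce their runs. In Subsection 3.3, we turn the referee into a CGS.

A $\Sigma^2_1$ sentence has the form $\exists\mathcal X\,\Phi_0$, where $\mathcal X$ ranges over sets of subsets of $\mathbb N$ and $\Phi_0$ quantifies only over numbers and sets of numbers. A $\Sigma^1_2$ sentence has the form $\exists X\forall Y\,\Phi_0$, where $X,Y\subseteq\mathbb N$ and $\Phi_0$ is arithmetical. Completeness refers to computable many-one reductions.

### 3.1. Separable transducers

A *transducer* is a nondeterministic finite automaton with an initial state and transitions $(q,a,u,q')$, which read a letter $a$ and write a letter $u$. It has no acceptance condition. A *selector* chooses an infinite run on every infinite input word.

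**Definition 3.1 (Separability).** Let $\mathcal T_1,\mathcal T_2$ be transducers with non-empty input alphabets $\Sigma_1,\Sigma_2$ and output alphabet $\Gamma$. They are *separable* if they have selectors such that no selected run of $\mathcal T_1$ writes the same word as a selected run of $\mathcal T_2$.

**Lemma 3.2 (Arithmetic Reduction).** *From a $\Sigma^2_1$ sentence $\Phi$, one can compute two transducers that are separable iff $\Phi$ is true. If $\Phi$ is a true $\Sigma^1_2$ sentence, the selectors can be chosen Borel.*

The proof is in Appendix A.

### 3.2. A referee without memory

In each round, two *sides* announce transitions of their transducers. The referee cannot remember the target of one transition to compare it with the source of the next. Instead, it checks a relation $\sim$ between the two sides. Unrelated targets let them win, while unrelated sources make them lose. For a sufficiently rigid relation, the only safe behavior is to copy each target to the next source.

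Fix an odd $m\ge7$. The *probes of side 1* are the vertices $0,\dots,m-1$. The *probes of side 2* are the cycle edges $e_k=\{k,k+1 \bmod m\}$ and the chords $\{0,2\}$ and $\{0,3\}$. A *value* of a side is one of its probes or one of the *states* $q_4,\dots,q_{m-3}$. We relate values of side 1 to values of side 2 as follows, for vertices $v$ and probes $e$ of side 2:

- $v\sim e$ iff $v\in e$;
- $v\sim q_k$ iff $v\in\{0,k\}$;
- $q_k\sim e$ iff $e\in\{e_0,e_2,e_k\}$;
- $q_k\sim q_l$ always.

Let $N(z)$ be the set of probes of the opposite side that are related to the value $z$. The next lemma is also proved in Appendix A.

**Lemma 3.3 (Rigidity).**

1. *Every $N(z)$ is non-empty. For values $z,z'$ of the same side, $N(z)\subseteq N(z')$ implies $z=z'$.*
2. *For $i=1,2$, let $g_i$ map the probes of side $i$ to values of side $i$. Suppose that $g_1(v)\sim e$ implies $v\sim g_2(e)$, for all probes $v,e$. Then $g_1(v)=v$ and $g_2(e)=e$ for all $v,e$.*

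Given $\mathcal T_1,\mathcal T_2$, extend each $\mathcal T_i$ to $\mathcal T_i^+$. Add an input letter $\#$, output letters $*$ and $!$, and states $\iota,w_0,w_1,w_2$ with these transitions:

- $w_0$ writes $*$, moves to $w_1$ on $\#$, and loops on every other letter;
- $w_1$ writes $*$ and moves to $w_2$ on every letter;
- $w_2$ writes $!$ and loops on every letter;
- the new initial state $\iota$ has a copy of each transition leaving $w_0$ or the old initial state.

A run of $\mathcal T_i^+$ is thus either a run of $\mathcal T_i$, up to the name of its first state, or a *waiting run* through the new states. Every word has a waiting run, and only waiting runs can read $\#$. Take $m$ large enough to name the states of each $\mathcal T_i^+$ by distinct $q_k$.

**Definition 3.4 (Referee).** A *question* to side $i$ consists of a letter $a\in\Sigma_i\cup\{\#\}$, an element $r$ that is a probe of side $i$ or $\bot$, and a *flag* that may be raised. An *answer* is a triple $(\mathit{in},\mathit{out},u)$ of two values of side $i$ and a letter $u\in\Gamma\cup\{*,!\}$. The answer is *legal* if $\mathcal T_i^+$ has a transition $(\mathit{in},a,u,q)$ such that:

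- on side 1, $\mathit{out}$ is $q$ or a probe;
- on side 2, $\mathit{out}=q$ if $r=\bot$, and $\mathit{out}=r$ otherwise.

The *verdict* in round $n$ is given by the first applicable rule below, where subscripts indicate sides.

1. *Lose* if the following *entry test* fails. For $n=0$, both $\mathit{in}_i$ must be $\iota$. For $n>0$, we require $\mathit{in}_1\sim\mathit{in}_2$, and $\mathit{in}_1$ must be a state if $r_1=\bot$ and equal to $r_1$ otherwise.
2. *Win* if $\mathit{in}_1$ or $\mathit{in}_2$ is a probe.
3. *Lose* if some answer is not legal.
4. *Win* if $\mathit{out}_1\not\sim\mathit{out}_2$, or some $u_i$ is $!$, or $u_1,u_2$ are distinct letters of $\Gamma$.
5. *Continue* otherwise.

A verdict depends only on the current questions and answers and on whether $n=0$. Flags do not affect verdicts. They will serve to build a rectangular structure.

An *input* is an infinite sequence of questions. A *response function* $f_i$ is any function from inputs of side $i$ to infinite sequences of answers. The pair $(f_1,f_2)$ is *winning* if, on all pairs of inputs, some verdict differs from *continue* and the first such verdict is *win*. It is *weakly winning* if, on all pairs of inputs:

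- **(a)** if no flag is ever raised, some verdict differs from *continue*;
- **(b)** if the first flag is raised in round $n$ and all earlier verdicts are *continue*, the verdict in round $n$ is not *lose*.

Every winning pair is weakly winning.

**Lemma 3.5 (Memory Simulation).**

1. *If $\mathcal T_1,\mathcal T_2$ are separable, there is a winning pair. It is Borel if the selectors are.*
2. *If there is a weakly winning pair, then $\mathcal T_1,\mathcal T_2$ are separable.*

*Proof.* *[Item 1].* Each side takes the waiting run if its input contains $\#$, and the selected run otherwise. Let $z_0,z_1,\dots$ be the states of this run. In round $n$, the side answers with the letter written by the run. It sets $\mathit{in}(0)=\iota$ and $\mathit{in}(n+1)=\mathit{out}(n)$. On side 1, $\mathit{out}(n)$ is $r(n+1)$ if that is a probe, and $z_{n+1}$ otherwise. On side 2, it is $r(n)$ if that is a probe, and $z_{n+1}$ otherwise.

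Suppose that all verdicts before round $n$ are *continue*. The entry test is passed, since for $n>0$ the previous $\mathit{out}$ values were related. If Rule 2 does not apply, both $\mathit{in}$ values are the current states of the runs, so both answers are legal. Hence the verdict is not *lose*.

Moreover, the verdict cannot be *continue* forever. If some input contains $\#$, the letter $!$ is eventually written. Otherwise, the two selected runs write different words over $\Gamma$. The construction is Borel in the inputs and the selected runs.

*[Item 2].* Fix a weakly winning pair. Call an input *$n$-plain* if:

- it has no flag and no probe in rounds $k<n$;
- it has no $\#$ in rounds $k<n-1$;
- in the case of side 1, it has no probe in round $n$ either.

Call an input *$n$-faithful* if its answers satisfy $\mathit{in}(0)=\iota$ and, for all $k<n$,

$$\mathit{out}(k)=\mathit{in}(k+1)\quad\text{and}\quad(\mathit{in}(k),a(k),u(k),\mathit{in}(k+1))\text{ is a transition}.$$

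We prove by induction that every $n$-plain input is $n$-faithful. For $n=0$, pair the input with one flagged in round $0$ and apply (b).

Assume the claim for $n$. A *tester* is an $n$-plain input with $\#$ in round $\max(n-1,0)$.

*Step 1: reaching round $n$.* Pair any $n$-plain input with a tester of the other side. Both are $n$-faithful, and neither run reaches $w_2$ by time $n$. If $n>0$, the tester reads $\#$ in round $n-1$. It therefore follows the waiting run, writes only $*$ before round $n$, and has $\mathit{in}(n)=w_1$. Since any two states are related, all verdicts before round $n$ are *continue*, and Rules 1 and 2 do not apply in round $n$.

Choosing a tester flagged in round $n$, we deduce from (b) that every $n$-plain input receives a legal answer in round $n$. In particular, $u(n)\ne{!}$ for all such inputs, and $u(n)=*$ for testers. Applying (b) again gives the following.

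> $(\ast)$ Take two $n$-plain inputs, one for each side, with no flag in round $n$. Suppose that one is a tester flagged in round $n+1$. If their values $\mathit{out}(n)$ are related, they pass the entry test in round $n+1$.

*Step 2: the testers copy correctly.* For each probe $v$ of side 1, fix a tester $t_v$ of that side with $r(n+1)=v$. For each probe $e$ of side 2, fix a tester $t_e$ of that side with $r(n)=e$. Let all of them raise their first flag in round $n+1$. Define $g_1(v)$ as the value $\mathit{out}(n)$ on $t_v$, and $g_2(e)$ as the value $\mathit{in}(n+1)$ on $t_e$.

By legality, $\mathit{out}(n)=e$ on $t_e$. Hence $(\ast)$ shows that $g_1(v)\sim e$ implies $v\sim g_2(e)$. Lemma 3.3(2) yields $g_1(v)=v$ and $g_2(e)=e$.

*Step 3: every plain input copies correctly.* Take an $(n+1)$-plain input and pair it with each of the testers just fixed for the other side. By $(\ast)$ and Step 2, its answers satisfy

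$$N(\mathit{out}(n))\subseteq N(\mathit{in}(n+1)).$$

By Lemma 3.3(1), $\mathit{out}(n)=\mathit{in}(n+1)$. This value is a state. On side 2, this follows from legality, as $r(n)=\bot$. On side 1, we have $r(n+1)=\bot$, and the entry test in round $n+1$ is passed against some tester because $N(\mathit{out}(n))\neq\emptyset$. Legality in round $n$ now provides the required transition. This completes the induction.

Finally, regard a word in $\Sigma_i^\omega$ as an input without probes or flags. It is $n$-plain for every $n$, so its answers describe a run of $\mathcal T_i^+$. On two such inputs, a verdict other than *continue* can arise only from distinct letters of $\Gamma$, and by (a) it does arise. So neither run is a waiting run, and their outputs differ. These runs are the required selectors. ∎

### 3.3. Lower bounds

**Theorem 3.6 (Model-Checking Hardness).** *Fix a prefix $\wp$. Deciding $\mathcal G\models\wp\,\mathsf Fp$ is $\Sigma^2_1$-complete, and deciding $\mathcal G\models_{\mathrm B}\wp\,\mathsf Fp$ is $\Sigma^1_2$-complete, in each of these cases:*

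1. *$\wp$ is not linear, and $\mathcal G$ ranges over CGSs with four states and any finite number of actions;*
2. *$\wp$ is not a forest, and $\mathcal G$ ranges over rectangular CGSs.*

*The upper bounds hold for all sentences and all finite CGSs.*

*Proof.* Assignments can be coded by subsets of $\mathbb N$, and satisfaction of $\psi$ by their play is arithmetical. Quantifying over the graph of $\theta$ gives the $\Sigma^2_1$ bound. A Borel function has a code in $2^{\mathbb N}$. Being such a code is $\Pi^1_1$, and evaluation is uniformly $\Delta^1_1$ on codes. Hence being a code of a witness is $\Pi^1_1$, which gives the $\Sigma^1_2$ bound.

For the lower bounds, by Remark 2.7 we consider only $\mathsf H$ and $\mathsf H^+$. Given $\Phi$, take the transducers of Lemma 3.2 and their referee. An action is a tuple containing a question and an answer for each side, together with a bit *go* or *stop*. The structure reads the question to side $i$ from $x_i$, the answer of side $i$ from $y_i$, and the bit from $y_0$, if present.

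In both structures below, round $n$ takes place at the track $s_0s_1^n$. A dependence map induces response functions: let $x_i$ play a given input on these tracks, with fixed values everywhere else, and read the answers from $y_i$. These answers do not depend on the input of the other side. Conversely, response functions define strategies for $y_1,y_2$ with the required dependences.

*[Item 1].* Besides $s_0$ and $s_1$, there are two sinks, of which one is labeled $p$. From $s_0$ or $s_1$, the verdict *continue* leads to $s_1$, *win* to the sink labeled $p$, and *lose* to the other sink. A winning pair gives a witness, and a witness induces a winning pair.

*[Item 2].* From $s\in\{s_0,s_1\}$, a decision $d$ leads to $s_1$ if $y_0$ plays *go* and neither flag is raised. Any other decision leads to its own sink $(s,d)$. This sink is labeled $p$ iff the verdict is *win*, or the verdict is *continue* and some flag is raised. The structure is rectangular.

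Given a winning pair, let $y_0$ play *stop* exactly in the rounds whose verdict is *win*. It can determine these rounds because it depends on both inputs. The play ends either at the first winning verdict or at an earlier flag, and reaches $p$ in both cases.

Conversely, take the pair induced by a witness. Agent $y_0$ cannot end the play in an unflagged round with verdict *continue*, since the resulting sink lacks $p$. So a failure of (a) would keep the play in $s_1$ forever, and a failure of (b) would lead it to a sink without $p$. The pair is therefore weakly winning.

In both cases, Lemmas 3.2 and 3.5 show that a witness exists iff $\Phi$ is true. If $\Phi$ is a true $\Sigma^1_2$ sentence, the witness constructed is Borel. Both lower bounds follow. ∎

## 4. Strategy Quantifications

Theorem 3.6 leaves the case of forests on rectangular structures. In Subsection 4.1, we show how to make a Borel map elementary, one branch at a time. In Subsection 4.2, we derive the elementariness theorem and show that it fails for arbitrary maps.

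We use three classical facts [Kechris 1995]. Projections of Borel subsets of products of Polish spaces are analytic. Two disjoint analytic subsets of a Polish space are separated by a Borel set (Lusin). Games of perfect information on a countable tree with a Borel winning condition are determined [Martin 1975].

### 4.1. Outcomes of dependence maps

Fix a CGS, a prefix on variables $V$, and arbitrary sets $B_z(t,s)\subseteq\mathrm{Ac}$ for $z\in V$ and states $t,s$. For a strategy $f$, let $[z\mapsto f]$ be the closed set of paths $\pi$ such that $f(\pi_{\le n})\in B_z(\pi_n,\pi_{n+1})$ for all $n$.

**Definition 4.1 (Outcomes).** The *outcomes* of a dependence map $\theta$ over $\mathrm{Str}$ form the set

$$\mathrm{Out}(\theta)=\bigcup_{\chi\in\mathrm{Str}^U}\ \bigcap_{z\in V}\,[z\mapsto\theta(\chi)(z)],$$

where an empty intersection is $\mathrm{Pth}$. A dependence map $\mu$ over $\mathrm{Ac}$ *allows* $(t,s)$ if some $v\in\mathrm{Ac}^U$ satisfies $\mu(v)(z)\in B_z(t,s)$ for all $z\in V$.

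If $\theta$ is Borel, then $\mathrm{Out}(\theta)$ is analytic. If $\theta$ is elementary, then $\pi\in\mathrm{Out}(\theta)$ iff $\theta_{\pi_{\le n}}$ allows $(\pi_n,\pi_{n+1})$ for every $n$. Indeed, the tracks $\pi_{\le n}$ are distinct, so the valuations chosen at them combine into one assignment.

**Lemma 4.2 (Localization).** *Let $\theta$ be a Borel dependence map for a forest $\wp$, and let $P\supseteq\mathrm{Out}(\theta)$ be a Borel set of paths. Then some elementary map $\eta$ for $\wp$ satisfies $\mathrm{Out}(\eta)\subseteq P$.*

*Proof.* We use induction on $|V|$, the case $V=\emptyset$ being trivial. Deleting variables from a forest leaves a forest.

*Case 1: some existential variable $y$ depends on no variable.* Then $\theta$ gives $y$ a constant strategy $f$. Delete $y$, apply the inductive hypothesis to the Borel set $P\cup(\mathrm{Pth}\setminus[y\mapsto f])$, and restore $y$ with strategy $f$.

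*Case 2: some universal variable $x$ has scope $E$.* Let $\wp'$ be $\wp$ without $x$. We adapt the dependence-vs-valuation game of Mogavero et al. [2014]. At a track ending in $t$:

- player odd chooses an action $c$;
- player even chooses a dependence map $\mu$ for $\wp'$ over $\mathrm{Ac}$;
- player odd chooses a successor $s$ such that $c\in B_x(t,s)$ and $\mu$ allows $(t,s)$, and loses if there is none.

Player even wins an infinite match iff its path belongs to $P$. This game is determined. A winning scheme may remember earlier choices of $c$ and $\mu$, which tracks do not record. To remove this memory, we attach to each relevant track $\rho$ one history $h(\rho)$ of the game, starting with the initial history at $s_0$.

Suppose that odd has a winning scheme $\sigma$. Whenever $h(\rho)$ is defined, put $f(\rho)=\sigma(h(\rho))$. For each state $s$ of the form $\sigma(h(\rho)\,f(\rho)\,\mu)$, choose one such $\mu$ and put $h(\rho s)=h(\rho)\,f(\rho)\,\mu\,s$. Extend $f$ arbitrarily to a strategy.

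Fixing $x$ to $f$ in $\theta$ gives a Borel map for $\wp'$ whose outcomes lie in $P\cup(\mathrm{Pth}\setminus[x\mapsto f])$. By induction, there is an elementary map $\zeta$ for $\wp'$ with

$$\mathrm{Out}(\zeta)\cap[x\mapsto f]\subseteq P.$$

Build a path by extending each track $\rho$ with $\sigma(h(\rho)\,f(\rho)\,\zeta_\rho)$. The rules of the game put this path in $\mathrm{Out}(\zeta)\cap[x\mapsto f]$, and hence in $P$. But the histories attached to its prefixes form a match consistent with $\sigma$, so it is outside $P$. This is a contradiction.

Therefore even has a winning scheme $\sigma$. Define $h$ afresh. Whenever $h(\rho)$ is defined, let $\eta_\rho$ act on the variables of $\wp'$ as $\sigma(h(\rho)\,c)$, where $c$ is the action of $x$. This is a dependence map for $\wp$, since every existential variable may depend on $x$. If $\eta_\rho$ allows the step to a successor $s$, then $h(\rho)\,c\,\sigma(h(\rho)\,c)\,s$ is a legal history for some $c$. Choose one such history as $h(\rho s)$. At the remaining tracks, define $\eta_\rho$ arbitrarily. Every outcome of $\eta$ is the path of a match consistent with $\sigma$, and so belongs to $P$.

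*Case 3: neither case applies.* Then $E\neq\emptyset$, and a maximal scope $S$ is a non-empty proper subset of $E$. Let $V_1$ consist of $S$ and the universal variables whose scopes meet $S$, and let $V_2=V\setminus V_1$. As $\wp$ is a forest, every scope meeting $S$ is contained in $S$. So no dependence connects the non-empty sets $V_1$ and $V_2$. Hence $\theta$ is a product of Borel maps $\theta_1,\theta_2$, and

$$\mathrm{Out}(\theta_1)\cap\mathrm{Out}(\theta_2)=\mathrm{Out}(\theta)\subseteq P.$$

The analytic sets $\mathrm{Out}(\theta_1)$ and $\mathrm{Out}(\theta_2)\setminus P$ are disjoint. Choose a Borel set $P_1$ containing the first and avoiding the second, and put $P_2=P\cup(\mathrm{Pth}\setminus P_1)$. Then $\mathrm{Out}(\theta_i)\subseteq P_i$ and $P_1\cap P_2\subseteq P$. By induction, there are elementary maps $\eta_i$ with $\mathrm{Out}(\eta_i)\subseteq P_i$. Their product is the required map. ∎

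### 4.2. Elementariness and non-elementariness

**Theorem 4.3 (Forest Elementariness).** *If $\wp$ is a forest and $\mathcal G$ is rectangular, then $\mathcal G\models_{\mathrm B}\wp\flat\psi$ iff $\mathcal G\models_{\mathrm E}\wp\flat\psi$.*

*Proof.* *[If].* Elementary maps are Borel.

*[Only if].* Let $B_z(t,s)$ be the intersection of the sets $B_\alpha(t,s)$ of Definition 2.1 over the agents bound to $z$. For an assignment $\xi\in\mathrm{Str}^V$, rectangularity says that the only path in $\bigcap_z[z\mapsto\xi(z)]$ is the play of $\xi$. Thus a map is a witness iff its outcomes lie in the Borel set of paths satisfying $\psi$. Apply Lemma 4.2. ∎

To see the role of the Borel hypothesis, consider the following *guessing structure* $\mathcal G_{\mathrm{gs}}$. Its agents are the variables of $\mathsf H$, its actions are $0$ and $1$, and its states are the pairs $(i,c)\in\{1,2\}\times\{0,1\}$. We call $i$ the *phase*. The initial state is $(1,0)$, and $p$ marks phase 1.

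In phase $i$, agent $y_i$ tries to guess the action $c'$ of $x_{3-i}$. The next state is $(i,c')$ if the guess is right, and $(3-i,c')$ if it is wrong. Each transition fixes the actions of these two agents and leaves the others free, so $\mathcal G_{\mathrm{gs}}$ is rectangular. Put

$$\varphi_1=\mathsf H\ \mathsf F(p\leftrightarrow\mathsf Xp),\qquad \varphi_2=\mathsf H\ (\mathsf{FG}p\vee\mathsf{FG}\neg p).$$

The first sentence asks that some guess be right. The second asks that all but finitely many be right.

**Theorem 4.4 (Non-Elementariness).**

1. *Neither $\varphi_1$ nor $\varphi_2$ has a Borel witness on $\mathcal G_{\mathrm{gs}}$.*
2. *$\mathcal G_{\mathrm{gs}}\models\varphi_1$.*
3. *$\mathcal G_{\mathrm{gs}}\models\varphi_2$ iff the Continuum Hypothesis holds.*

*Proof.* *[Item 1].* By Theorem 4.3, it suffices to defeat an elementary map. At every track in phase $i$, let $x_i$ play $0$. This fixes the guess of $y_i$ there, and we let $x_{3-i}$ play the other action. All guesses are then wrong.

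*[Item 2].* Consider the game in which players I and II alternately choose bits, and I wins iff the resulting word belongs to $A\subseteq2^\omega$. Choose $A$ so that neither player has a winning strategy [Gale and Stewart 1953].

The tracks of $\mathcal G_{\mathrm{gs}}$ in which every guess is wrong correspond to the finite binary words, through the bits recorded after the initial state. On these tracks, $x_2$ acts as a strategy of I and $x_1$ as a strategy of II.

Given $x_1$, choose a word $w\in A$ consistent with it, and let $y_1$ guess $1-w_n$ in round $n$. Given $x_2$, choose a word $w'\notin A$ consistent with it, and let $y_2$ guess $1-w'_n$ in round $n$. Suppose that all guesses are wrong. The recorded word then agrees with $w$ in even rounds and follows $x_1$ in odd rounds, so it equals $w$. Symmetrically, it equals $w'$, which is impossible.

*[Item 3, if].* Well-order $\mathrm{Str}$ in type $\omega_1$. For each strategy $f$, enumerate the strategies up to and including $f$ as $g^f_0,g^f_1,\dots$, allowing repetitions. When $x_i$ has strategy $f$, let $y_i$ guess $g^f_k(\rho)$ at the track $\rho$, where $k$ is the number of its wrong guesses recorded in $\rho$.

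For some $i$, the strategy of $x_{3-i}$ occurs in the enumeration attached to that of $x_i$, say at index $k$. Then $y_i$ is wrong at most $k$ times. Hence the phase changes only finitely often.

*[Item 3, only if].* Fix a witness, and regard $a\in2^\omega$ as the strategy that plays $a_n$ in round $n$. Let $C_i(a)$ be the set of $b\in2^\omega$ such that the play with $x_i=a$ and $x_{3-i}=b$ eventually stays in phase $i$.

The strategy of $y_i$ is fixed by $a$. If the play stays in phase $i$ from round $n$ on, this strategy and the track at round $n$ determine all the bits $b_n,b_{n+1},\dots$. There are countably many choices for that track and for $b_0,\dots,b_{n-1}$. So $C_i(a)$ is countable.

For all $a,b$, we have $b\in C_1(a)$ or $a\in C_2(b)$. We conclude by Sierpiński's argument. If CH failed, we could take $A\subseteq2^\omega$ of size $\aleph_1$ and $b\notin\bigcup_{a\in A}C_1(a)$. Then $A\subseteq C_2(b)$, contradicting countability. ∎

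**Corollary 4.5 (No Provable Procedure).** *Let $\wp$ be non-linear. If ZFC is consistent, no algorithm can be proved in ZFC to decide $\models$ for sentences with prefix $\wp$ on rectangular CGSs.*

*Proof.* By Remark 2.7 and Theorem 4.4, such an algorithm would make CH provably equivalent to an arithmetical statement. But both CH and its negation can be forced, and forcing preserves arithmetical truth. ∎

**Remark 4.6 (Determinacy).** In ZF with the Axiom of Determinacy, Lemma 4.2 holds for all maps and all sets $P$. The game of Case 2 is determined, its choices are from fixed finite sets, and in Case 3 one can take $P_1=\mathrm{Out}(\theta_1)$. In that theory, Theorem 4.3 holds with $\models$ in place of $\models_{\mathrm B}$.

## 5. Model-Checking Procedures

It remains to decide the elementary semantics. This part of the approach of Mogavero et al. [2014] does not need linearity, and we give it in game form.

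**Lemma 5.1 (Elementary Model Checking).** *Given a CGS and a sentence with any branching prefix, $\models_{\mathrm E}$ is decidable in 2ExpTime.*

*Proof.* At each state, let player even choose a dependence map $\mu$ over $\mathrm{Ac}$. Player odd then chooses a successor produced, through $\flat$, by some valuation in the range of $\mu$. A scheme of even amounts to a choice of $\mu$ for each track, that is, to an elementary map. The paths consistent with the scheme are exactly the plays of that map. So $\models_{\mathrm E}$ holds iff even can enforce $\psi$.

There are at most $|\mathrm{Ac}|^{|E|\cdot|\mathrm{Ac}|^{|U|}}$ choices of $\mu$. The formula $\psi$ has a deterministic parity automaton with doubly exponentially many states and exponentially many priorities [Vardi and Wolper 1986; Piterman 2007]. The product is a parity game whose size $n$ is at most doubly exponential and whose number $k$ of priorities is at most exponential. It can be solved in time $n^{O(k)}$. ∎

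**Theorem 5.2 (Classification).** *For every branching prefix $\wp$, the following hold for sentences $\wp\flat\psi$ over finite CGSs.*

1. *On all CGSs, each of $\models$ and $\models_{\mathrm B}$ coincides with $\models_{\mathrm E}$ iff it is decidable iff $\wp$ is linear.*
2. *On rectangular CGSs, $\models_{\mathrm B}$ coincides with $\models_{\mathrm E}$ iff it is decidable iff $\wp$ is a forest.*
3. *On rectangular CGSs, $\models$ coincides with $\models_{\mathrm E}$ iff $\wp$ is linear.*

*Whenever coincidence holds, model checking is in 2ExpTime.*

*Proof.* Coincidence follows from Theorem 2.5 for linear prefixes and from Theorem 4.3 for the forests of Item 2. By Lemma 5.1, coincidence implies membership in 2ExpTime. Theorem 3.6 excludes decidability in the other cases of Items 1 and 2. The other cases of Item 3 follow from Theorem 4.4(1, 2) and Remark 2.7. ∎

**Remark 5.3 (Model Complexity).** Branching has a cost even in the decidable case. Following Blass and Gurevich [1986], take as actions the vertices of a graph, three of which also serve as colors. Record the first decision in a sink. Label the sink with $p$ iff $y_1,y_2$ play colors that are equal when $x_1=x_2$ and different when $x_1,x_2$ are adjacent. On this rectangular CGS, $\mathsf H\,\mathsf Xp$ holds iff the graph is 3-colorable. Model checking this fixed sentence is thus NP-hard, whereas for a fixed SL[1G] sentence it is in PTime.

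## 6. Conclusion

We determined which dependence relations admit an elementariness theorem for one LTL goal on finite structures. On general structures, they are exactly the linear ones, and every other relation makes model checking $\Sigma^2_1$-complete. On rectangular structures with Borel maps, they are exactly the forests, for which the 2ExpTime bound of SL[1G] is retained.

We have not determined the exact complexity for non-linear forests on rectangular structures with arbitrary maps. Corollary 4.5 rules out a procedure that is provably correct in ZFC. It leaves open whether there is one that is correct under an additional axiom, such as CH.

## A. Proofs of Section 3

*Proof of Lemma 3.2.* We pass from arithmetic to an infinite set of clauses, in the manner of Tseitin [1968], and then use the clause-versus-variable idea of Fortnow et al. [1994].

*Step 1: a normal form.* Consider $2^{\mathbb N}$ with the four *base relations*

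$$X\subseteq Y,\qquad \mathrm{Tl}(X,Y)\ \text{ iff }\ Y=\{n:n+1\in X\},\qquad \mathrm{Hd}_1(X)\ \text{ iff }\ 0\in X,\qquad \mathrm{Hd}_0(X)\ \text{ iff }\ 0\notin X.$$

A set is empty iff it is included in every set. It is a singleton iff it is non-empty and each of its subsets is empty or includes it. Represent numbers by singletons. Then $\mathrm{Hd}_1$ defines zero, $\mathrm{Tl}$ defines the predecessor relation, and inclusion defines membership and equality. Addition and multiplication are the unique functions on singletons satisfying their recursion equations.

Hence $\Phi$ translates into an equivalent sentence $\exists R_1\dots\exists R_l\,\Psi$ over this structure. Here the $R_j$ stand for $\mathcal X$ and the graphs of the two operations, and $\Psi$ is first-order and in negation normal form.

We next remove the unnegated base atoms. Replace each unnegated $\mathrm{Hd}_c(X)$ by $\neg\mathrm{Hd}_{1-c}(X)$, and each unnegated $\mathrm{Tl}(X,Y)$ by

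$$\forall Z\,\big(\neg\mathrm{Tl}(X,Z)\vee(Y\subseteq Z\wedge Z\subseteq Y)\big).$$

Then replace each unnegated inclusion by a new existentially quantified relation $S$, and add as conjuncts the universal closures of

$$\neg S(X,Y)\vee\neg\mathrm{Hd}_1(X)\vee\neg\mathrm{Hd}_0(Y),$$

$$\neg S(X,Y)\vee\neg\mathrm{Tl}(X,X')\vee\neg\mathrm{Tl}(Y,Y')\vee S(X',Y').$$

Inclusion satisfies these axioms, and any relation satisfying them is contained in inclusion. Since the replaced occurrences are positive, truth is preserved. We keep the name $\Psi$ for the resulting formula.

*Step 2: clauses.* Let $k$ bound the number of variables and the arities in $\Psi$. View a valuation $\nu$ as a $k$-tuple of sets, that is, as a word over $\{0,1\}^k$. Introduce a propositional atom $\langle\vartheta,\nu\rangle$ for each subformula occurrence $\vartheta$, and an atom $\langle R,\nu\rangle$ for each quantified relation $R$. Shorter tuples are padded with empty sets. For all $\nu$ and $W\subseteq\mathbb N$, take these clauses:

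- $\langle\Psi,\nu\rangle$;
- $\neg\langle\vartheta_1\wedge\vartheta_2,\nu\rangle\vee\langle\vartheta_j,\nu\rangle$, for $j=1,2$;
- $\neg\langle\vartheta_1\vee\vartheta_2,\nu\rangle\vee\langle\vartheta_1,\nu\rangle\vee\langle\vartheta_2,\nu\rangle$;
- $\neg\langle\forall X\vartheta,\nu\rangle\vee\langle\vartheta,\nu[X\mapsto W]\rangle$;
- $\neg\langle\exists X\vartheta,\nu\rangle\vee\bigvee_{Z\subseteq\mathbb N}\langle\vartheta,\nu[X\mapsto Z]\rangle$;
- $\neg\langle R(\bar X),\nu\rangle\vee\langle R,\nu(\bar X)\rangle$ and $\neg\langle\neg R(\bar X),\nu\rangle\vee\neg\langle R,\nu(\bar X)\rangle$;
- $\neg\langle\neg C(\bar X),\nu\rangle$, whenever the base relation $C$ holds of $\nu(\bar X)$.

If $\Phi$ is true, the actual truth values under suitable relations satisfy all clauses. Conversely, a satisfying assignment interprets each $R$ through the atoms $\langle R,\cdot\rangle$. By induction on $\vartheta$, if $\langle\vartheta,\nu\rangle$ is true then $\nu$ satisfies $\vartheta$. So the clauses are satisfiable iff $\Phi$ is true.

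*Step 3: transducers.* Write a literal as a word whose first letter gives its sign and the name $\vartheta$ or $R$, followed by $\nu$. An input letter consists of a name and a tuple of bits. Only the name in the first letter and the bits in later letters are used.

The transducer $\mathcal T_1$ reads a code of an atom and writes either of its two literals. The transducer $\mathcal T_2$ reads the name of one of the finitely many clause schemes, followed by $(\nu,W)$, and writes any literal of that clause. This requires only copying and rearranging bits and, for the infinite disjunction, guessing $Z$ bit by bit.

In the last scheme, $C$ may fail on $\nu(\bar X)$, so that the input describes no clause. A finite automaton detects the failure of a base relation on a finite prefix. From that point on, $\mathcal T_2$ writes a special letter that $\mathcal T_1$ never writes.

Given a satisfying assignment, let $\mathcal T_1$ select the false literal of each atom, and let $\mathcal T_2$ select a true literal of each clause. These selectors separate the transducers. Conversely, given separating selectors, fix one code for each atom and declare false the literal selected for it by $\mathcal T_1$. The literal selected by $\mathcal T_2$ in any clause is then true.

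*Step 4: Borel selectors.* Let $\Phi=\exists X\forall Y\,\Phi_0$ be a true $\Sigma^1_2$ sentence, with witness $X_0$. Give addition, multiplication, and $S$ their intended meanings.

Consider any quantifier of $\Psi$ other than the two displayed ones. If it has a witness or, in the universal case, a counterexample under $\nu$, it has one that is a finite set or the $\mathrm{Tl}$-image of a component of $\nu$. Indeed, number quantifiers range over singletons, and the definitions of emptiness and of singletons can be refuted by sets with at most one element. The quantifier introduced to eliminate $\mathrm{Tl}$ needs only the $\mathrm{Tl}$-image, and the axioms for $S$ have no counterexamples.

These candidates form a countable list of continuous functions of $\nu$. By induction, all subformulas not containing the two displayed quantifiers have Borel truth sets and, when existential, Borel choices of witnesses.

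Give every atom its actual truth value, with one exception: make the atom for the translation of $\forall Y\Phi_0$ true exactly when $\nu(X)=X_0$. All clauses remain satisfied, and the assignment is Borel. In a finite clause, select the first true literal. In an infinite clause, select the negative literal if it is true, and otherwise use the Borel witness or $X_0$. The resulting selectors are Borel. ∎

*Proof of Lemma 3.3.* *[Item 1].* On side 2, the sets $N(z)$ are distinct two-element sets. On side 1, the only cycle edges in $N(v)$ are the two meeting at $v$, while each $N(q_k)$ consists of three pairwise disjoint cycle edges. These triples are distinct. Hence no set is empty or contained in another.

*[Item 2].* For every probe $e$ of side 2, the hypothesis gives

$$\{v:g_1(v)\sim e\}\subseteq N(g_2(e)),$$

and the right-hand side has two elements. So there are at most $2m$ pairs $(v,k)$ with $g_1(v)\sim e_k$. Each $v$ contributes two pairs if $g_1(v)$ is a vertex, and three if it is a state. Therefore every $g_1(v)$ is a vertex, and

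$$|g_1^{-1}(k)|+|g_1^{-1}(k+1\bmod m)|=2\qquad\text{for all }k.$$

Since $m$ is odd, all these preimages are singletons. Thus $g_1$ is a permutation, and its inverse $\gamma$ maps each probe $e$ onto $N(g_2(e))$.

The sets $N(z)$ of side 2 are the edges of a graph consisting of the cycle and the chords $\{0,k\}$, for $2\le k\le m-3$. In this graph, only $0$ has degree at least four. Since $0$ lies on four probes, $\gamma(0)=0$.

Consequently, $\gamma$ preserves the path $1,\dots,m-1$, so it is the identity or the reflection $k\mapsto m-k$ on that path. The reflection sends the probe $\{0,2\}$ to $\{0,m-2\}$, which is not an edge. Hence $g_1$ is the identity. It follows that $N(g_2(e))=N(e)$, and Item 1 gives $g_2(e)=e$. ∎
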